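# Optimal Rates for Learning Regularized Monotone Graphon Mean-Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the rates at which the Nash Equilibrium (NE) of an entropy-regularized, weakly monotone Graphon Mean-Field Game (GMFG) can be learned. With $T$ iterations, $N$ observed players and $K$ episodes per iteration, Zhang, Tan, Wang and Yang (2023) obtained error $\tilde O(T^{-1/2}+K^{-1/2}+N^{-1})$ using general function classes. We obtain last-iterate error $\tilde O(e^{-cT}+(NK)^{-1}+N^{-2})$, without their assumption that exploratory behavior policies are given. Accuracy $\varepsilon$ therefore costs $\tilde O(\varepsilon^{-1})$ trajectories instead of $\tilde O(\varepsilon^{-5})$. More generally, for $\beta$-Hölder graphons the minimax number of trajectories is $\tilde\Theta(\varepsilon^{-\max\{1,1/(2\beta)\}})$, and it is $\tilde\Theta(\varepsilon^{-1-1/(2\beta)})$ if rewards are observed with noise. With an exact oracle and no smoothness assumption, the optimal rate is $\Theta(H^2/(\lambda^2T))$, where $H$ is the horizon and $\lambda$ is the regularization parameter.

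## 1 Introduction

Mean-Field Games (MFGs) model large populations of identical players (Lasry and Lions, 2007). GMFGs let the players differ through their positions in a network (Parise and Ozdaglar, 2019). This generality raises a statistical question: each of infinitely many players has her own reward function, but a learner can observe only finitely many of them.

Zhang et al. (2023) gave the first rates for a discrete-time algorithm in regularized monotone GMFGs, measured by a KL divergence $D$ from the NE. With an action-value oracle, their averaged policy has error $\tilde O(T^{-1/2})$ (their Theorem 5.4). Estimating action values from data adds $\tilde O(K^{-1/2}+N^{-1})$, provided that exploratory behavior policies are available (their Theorem 5.9). They left lower bounds open.

Three obstacles stand in the way of optimal rates. First, estimation errors enter their analysis linearly, although $D$ is locally quadratic. Second, each observed player uses only her own data, and sharing data introduces bias because rewards vary across players. Third, a learner without exploratory policies must find them, and can afford only $\tilde O(1/\varepsilon)$ trajectories for this purpose.

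For the first obstacle, we treat every estimation error as a perturbation of the reward, which the regularizer absorbs at a quadratic cost. For the second, we show that the completeness assumption lets us estimate rewards and transitions separately. Transitions are common to all players, and the reward of one player can be tested against the data of every other player with a tolerance that grows with their distance. For the third, we use an elimination procedure whose length is bounded by a packing argument.

**Main Contributions:** Theorem 3 improves all three terms of the sample-based bound under weaker assumptions, and extends it to Hölder graphons and noisy rewards. Theorem 4 shows that the resulting numbers of players and trajectories have optimal exponents. In the original observation model, heterogeneity does not affect the trajectory exponent if and only if $\beta\ge1/2$. Theorems 1 and 2 give matching bounds in the oracle setting.

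*Table 1: Cost of reaching $D\le\varepsilon$ with Lipschitz graphons and exact reward observations. Logarithms and factors independent of $\varepsilon$ are omitted.*

| | Function class | Exploratory policy needed | Observed players | Episodes | Trajectories |
|---|---|---|---|---|---|
| Zhang et al. (2023) | general | yes | $\varepsilon^{-1}$ | $\varepsilon^{-4}$ | $\varepsilon^{-5}$ |
| Dong et al. (2024) | tabular | no | all | $\varepsilon^{-4}$ | – |
| Dong et al. (2024) | linear | no | all | $\varepsilon^{-5}$ | – |
| Theorem 3, $K=1$ | general | no | $\varepsilon^{-1}$ | polylog | $\varepsilon^{-1}$ |
| Theorem 3, $K=N$ | general | no | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1}$ |
| Theorem 4 (lower bound) | tabular | – | $\varepsilon^{-1/2}$ | – | $\varepsilon^{-1}$ |

## 2 Related Works

Apart from Zhang et al. (2023), the closest work is Dong et al. (2024). They give last-iterate rates $O(T^{-1/4})$ for tabular games and $O(T^{-1/5})$ for linear games when every player receives bandit feedback. They also give an $O(1/T)$ rate, with cubic dependence on $H$, when the model is known. Isobe et al. (2024) prove geometric convergence for finite regularized MFGs with Lipschitz rewards and exact action values, so geometric decay of the optimization error is not itself new. Aydın et al. (2026) and Guillou et al. (2026) prove last-iterate rates for unregularized finite MFGs with known models. Zhang et al. (2024) study unknown graphons under a contraction condition.

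Several of our tools come from elsewhere. Our update is mirror descent with conditional entropy, as in Neu et al. (2017), Moreno et al. (2024) and Guillou et al. (2026). That regularization makes errors enter quadratically is known in single-agent learning (Tiapkin et al., 2023; Zhao et al., 2025). Our exploration routine follows the elimination method of Jiang et al. (2017), run with zero reward as in Chen et al. (2022). Its output is a policy cover, an object studied for low-rank models by Mhammedi et al. (2023). Faster rates for noiseless than for noisy regression are also known (Kohler and Krzyżak, 2013). The lower bounds adapt the construction of Nemirovski and Yudin (1983) and the methods of Le Cam and Assouad (see Tsybakov, 2009).

**Notation.** We write $[N]=\{1,\dots,N\}$, $x_+=\max\{x,0\}$ and $\nu(f)=\int f\,d\nu$. The Shannon entropy is $\mathrm{Ent}$, and $\|\nu\|_1$ is the total mass of $|\nu|$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. All functions are measurable.

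## 3 Preliminaries

### 3.1 Graphon Mean-Field Games

Players are indexed by $\alpha\in[0,1]$. They share a compact Euclidean state space $\mathcal S$, a finite action set $\mathcal A$ of size $A\ge2$, an initial law $\mu_1$, and transition kernels $P_h(\cdot\mid s,a)$. As in the learning results of Zhang et al. (2023), the kernels do not depend on the population. We write $(P_hu)(s,a)=\int u\,dP_h(\cdot\mid s,a)$.

A profile $\pi=(\pi^\alpha)_\alpha$ of Markov policies induces state laws $\mu_h^\alpha$. Given symmetric graphons $W_h:[0,1]^2\to[0,1]$, player $\alpha$ has rewards
$$r_h^{\pi,\alpha}(s,a)=r_h(s,a,z_h^\alpha)\in[0,1],\qquad z_h^\alpha=\int_0^1W_h(\alpha,x)\mu_h^x\,dx .$$

Let $\mathbb P^\pi$ be the law of $(\alpha,s_1,a_1,\dots,s_H,a_H)$ when $\alpha$ is uniform and plays $\pi^\alpha$. Fix $\lambda>0$. For a bounded family of rewards $y=(y_h^\alpha)$, define
$$\langle\pi,y\rangle=\mathbb E^\pi\sum_h y_h^\alpha(s_h,a_h),\qquad J(\pi,y)=\langle\pi,y\rangle-\lambda\,\mathbb E^\pi\sum_h\log\pi_h^\alpha(a_h\mid s_h).$$
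We abbreviate $\langle\pi-\pi',y\rangle=\langle\pi,y\rangle-\langle\pi',y\rangle$. An NE is a profile $\pi^*$ that maximizes $J(\cdot,r^{\pi^*})$, and we put $r^*=r^{\pi^*}$. The following assumption is in force throughout.

**Assumption 1 (Weak monotonicity).** An NE exists, and $\langle\pi-\pi',r^\pi-r^{\pi'}\rangle\le0$ for all profiles $\pi,\pi'$.

The inequality follows by summing the stagewise condition of Zhang et al. (2023), who also prove existence for continuous models. We do not need strict monotonicity.

Write $\mathrm{KL}(\pi\|\pi')=\mathrm{KL}(\mathbb P^\pi\|\mathbb P^{\pi'})$. By the chain rule, their error metric is
$$D(\pi)=\mathrm{KL}(\pi^*\|\pi)=\int_0^1\sum_h\mathbb E_{s\sim\mu_h^{*,\alpha}}\mathrm{KL}\big(\pi_h^{*,\alpha}(\cdot\mid s)\,\|\,\pi_h^\alpha(\cdot\mid s)\big)\,d\alpha .$$
We also consider $\mathrm{Exploit}(\pi)=\max_{\pi'}J(\pi',r^\pi)-J(\pi,r^\pi)$. With $\|y\|=\sum_h\sup_{\alpha,s,a}|y_h^\alpha(s,a)|$, Pinsker's inequality gives
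$$|\langle\pi-\pi',y\rangle|\le\|y\|\,\|\mathbb P^\pi-\mathbb P^{\pi'}\|_1\le\|y\|\sqrt{2\,\mathrm{KL}(\pi\|\pi')}.\tag{1}$$
Finally, let $B_h=(H-h+1)(1+\lambda\log A)$ and $B=B_1$.

### 3.2 Soft Best Responses

For a bounded family $Q=(Q_h^\alpha)$, define
$$V_h=\mathrm{lse}(Q_h):=\lambda\log\sum_ae^{Q_h(\cdot,a)/\lambda},\qquad V_{H+1}=0,\qquad \pi_Q=e^{(Q-V)/\lambda}.$$
We call $y_h=Q_h-P_hV_{h+1}$ the *implicit reward* of $Q$. Telescoping gives $J(\pi,y)=\mathbb E V_1^\alpha(s_1)-\lambda\mathrm{KL}(\pi\|\pi_Q)$. Hence
$$J(\pi_Q,y)-J(\pi,y)=\lambda\,\mathrm{KL}(\pi\|\pi_Q)\quad\text{for every }\pi.\tag{2}$$
By backward recursion, every bounded $y$ is the implicit reward of some $Q$. Taking $y=r^*$ gives
$$J(\pi^*,r^*)-J(\pi,r^*)=\lambda\,\mathrm{KL}(\pi\|\pi^*).\tag{3}$$
Adding (3) for two equilibria and using Assumption 1 shows that $\mathbb P^{\pi^*}$ is unique.

## 4 Learning the NE of Monotone GMFGs

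### 4.1 Mirror Descent with Inexact Backups

**Algorithm 1 (Mirror descent).** Choose $\eta_t\in(0,1)$ and set $Q_1=0$. At iteration $t=1,\dots,T$, the population plays $\pi_t=\pi_{Q_t}$. Set $u_{t,H+1}=0$. For $h=H,\dots,1$ and every $\alpha$:

1. Obtain an estimate $G_{t,h}^\alpha$, with values in $[0,1+B_{h+1}]$, of the backup $r_h^{\pi_t,\alpha}+P_hu_{t,h+1}^\alpha$.
2. Set $Q_{t+1,h}^\alpha=(1-\eta_t)Q_{t,h}^\alpha+\eta_tG_{t,h}^\alpha$.
3. Set $u_{t,h}^\alpha=\big[\mathrm{lse}(Q_{t+1,h}^\alpha)-(1-\eta_t)\mathrm{lse}(Q_{t,h}^\alpha)\big]/\eta_t$.

Output $\pi_{T+1}$.

In terms of policies, the update is $\pi_{t+1}\propto\pi_t^{1-\eta_t}\exp(\eta_tG_t/\lambda)$. Line 3 is chosen so that the implicit reward evolves by simple averaging. Define
$$e_{t,h}^\alpha=G_{t,h}^\alpha-r_h^{\pi_t,\alpha}-P_hu_{t,h+1}^\alpha,\qquad \mathcal E_t=\sup_\pi\mathbb E^\pi\Big(\sum_he_{t,h}^\alpha(s_h,a_h)\Big)^2,\qquad D_t=D(\pi_t).$$

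**Proposition 1.** Algorithm 1 satisfies $0\le u_{t,h}\le B_h$ and, at every state,
$$0\le u_{t,h}-\big[\pi_{t,h}\cdot G_{t,h}+\lambda\mathrm{Ent}(\pi_{t,h})\big]\le\frac{\eta_tB^2}{2\lambda}.\tag{4}$$
Moreover,
$$D_{t+1}+\frac{\eta_t}2\mathrm{KL}(\pi_{t+1}\|\pi^*)\le(1-\eta_t)D_t+\frac{\eta_t^2\|r^{\pi_t}-r^*\|^2}{2(1-\eta_t)\lambda^2}+\frac{2\eta_t\mathcal E_t}{\lambda^2}.\tag{5}$$

The errors in (5) may be biased and may depend on the data in any way.

### 4.2 Theoretical Analysis with an Oracle

The oracle of Zhang et al. (2023) returns the regularized action-value function $r_h^{\pi_t}+P_hV_{h+1}^{\pi_t}$, where $V^{\pi_t}$ is the regularized value function of $\pi_t$ under $r^{\pi_t}$.

**Theorem 1.** Let $\eta_t=2/(t+2)$, and let $G_t$ be the output of this oracle. Then
$$D(\pi_{T+1})\le\frac{4H^2}{\lambda^2T}+\frac{4H^2B^4\log(T+2)}{\lambda^4T^2}.$$
If $G_t$ is instead the exact backup in Line 1, the second term can be dropped.

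The leading term is optimal, even for learners with more information than either oracle provides.

**Theorem 2.** Let $H\ge2$, $T\ge1$ and $\lambda>0$. Consider a randomized algorithm that knows $P,W,\mu_1$, adaptively submits profiles $\pi_1,\dots,\pi_T$, observes the entire reward $r^{\pi_t}$ after each submission, and outputs $\hat\pi$. There is a finite weakly monotone game with continuous rewards and $W\equiv1$ on which, with probability at least $1/2$,
$$D(\hat\pi)\gtrsim\min\Big\{1,\frac{H^2}{\lambda^2T}\Big\}.$$

The state space of this game grows with $T$. A uniformly faster rate thus requires a further restriction, such as a bound on the Lipschitz constant of the rewards or on $|\mathcal S|$.

### 4.3 Theoretical Analysis with General Function Classes

Now $P$, $r$ and $W$ are unknown. In each episode the learner observes one trajectory from each of the players $1/N,2/N,\dots,1$. These players may follow behavior policies; this leaves the aggregates unchanged because they form a null set. A *batch* consists of $K$ independent episodes and contains $m=NK$ trajectories.

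We consider two observation models. With *exact rewards*, the model of Zhang et al. (2023), a trajectory reveals $r_h^{\pi,\alpha}(s_h,a_h)$. With *noisy rewards*, it reveals a variable in $[0,1]$ with this conditional mean.

**Assumption 2 (Realizability and completeness).** The learner knows classes $\mathcal F_h$ of functions $\mathcal S\times\mathcal A\to[0,B_h]$ such that, for all $\pi$ and $\alpha$:

- (i) the stage-$h$ regularized action-value function of $\pi^\alpha$ under $r^{\pi,\alpha}$ belongs to $\mathcal F_h$;
- (ii) $r_h^{\pi,\alpha}+P_h[\pi_{h+1}^\alpha\cdot f+\lambda\mathrm{Ent}(\pi_{h+1}^\alpha)]\in\mathcal F_h$ for all $h<H$ and $f\in\mathcal F_{h+1}$.

**Assumption 3 (Regularity).** For some $\beta\in(0,1]$,
$$|r_h(s,a,z)-r_h(s,a,z')|\le L_r\|z-z'\|_1,\qquad\int_0^1|W_h(\alpha,x)-W_h(\alpha',x)|\,dx\le L_W|\alpha-\alpha'|^\beta .$$

Assumption 2 is Assumptions 5.5 and 5.6 of Zhang et al. (2023). Their Assumption 5.7 implies Assumption 3 with $\beta=1$. Put $\kappa=HL_r/\lambda$ and $L=\max\{1,L_rL_W\}$. Since $0\le W_h\le1$, we have
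$$\|r^\pi-r^{\pi'}\|\le\lambda\kappa\|\mathbb P^\pi-\mathbb P^{\pi'}\|_1,\qquad\|r_h^{\pi,\alpha}-r_h^{\pi,\alpha'}\|_\infty\le L|\alpha-\alpha'|^\beta.\tag{6}$$

Let $\gamma=1/m$. Let $\mathcal N$ be the largest sup-norm covering number of the classes $\mathcal F_h$ at radius $\gamma\lambda\log A/(3B)$. Because completeness is assumed for all policies, it lets us separate rewards from transitions.

**Proposition 2.** From $\mathcal F_1,\dots,\mathcal F_H$ one can construct a class $\mathcal G$ of at most $2H\mathcal N^2$ functions $\mathcal S\times\mathcal A\to[0,1]$, containing $0$, with the following property. Every $r_h^{\pi,\alpha}$, and every $P_hu$ with $h<H$ and $u:\mathcal S\to[0,1]$, is within $\gamma$ of a member of $\mathcal G$ in sup norm.

Fix $\delta\in(0,1)$ and set
$$d=\lfloor\log_2|\mathcal G|\rfloor+1,\qquad\ell=\log\frac{8TNH^2d|\mathcal G|^3}{\delta},$$
$$q=1+\frac1{5H},\qquad\Lambda=6HA,\qquad\theta=\frac{10H\ell}m,\qquad\Theta=40Hd\Lambda\theta.$$
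Note that $d\le\ell\lesssim\log(2TNH\mathcal N/\delta)$.

For $f\in\mathcal G^H$, put $v_h=\max_af_h(\cdot,a)$ and $v_{H+1}=0$. Let $b_f$ be the policy that, at each step, is greedy for $f_h$ with probability $1/q$ and uniform otherwise. It gives every action probability at least $1/\Lambda$. Let $\hat{\mathbb E}_j$ denote the average over batch $j$. We say that $f$ *passes* batch $j$ if, for all $h\in[H]$ and $g\in\mathcal G$,
$$\hat{\mathbb E}_j[\chi f_h(s_h,a_h)]\le q^2\,\hat{\mathbb E}_j[\chi v_{h+1}(s_{h+1})]+5\theta,\qquad\chi=\mathbf 1\{f_h(s_h,a_h)>q^4g(s_h,a_h)\}.\tag{7}$$

**Algorithm 2 (Exploration).** Let $b_1$ be uniform. For $j=1,\dots,Hd$:

1. Collect batch $j$ with all observed players following $b_j$.
2. Find $f\in\mathcal G^H$ that passes batches $1,\dots,j$ and has $\hat{\mathbb E}_1v_1(s_1)>\Theta$. If there is none, stop. Otherwise set $b_{j+1}=b_f$.

Output the behavior $\bar b$ that, independently for each trajectory, follows a uniformly chosen one of the executed policies.

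**Proposition 3.** Let $\nu_h$ be the law of $(s_h,a_h)$ under $\bar b$, and let $C=2880A^2H^4d^2$. With probability at least $1-3\delta/4$, for every policy $\sigma$, stage $h$ and function $\psi:\mathcal S\times\mathcal A\to[0,1]$,
$$\mathbb E^\sigma\psi(s_h,a_h)\le C\big(\nu_h(\psi)+\ell/m\big).\tag{8}$$

The next procedure implements Line 1 of Algorithm 1 by sharing data across players.

**Algorithm 3 (Pooled estimation).** At iteration $t$, collect one batch with the observed players following $\bar b$. At stage $h$, for each $i\in[N]$:

1. Estimate the reward.
   - *Exact rewards.* Choose any $\hat r\in\mathcal G$ such that every stage-$h$ sample $(s,a,r)$ of every player $j/N$ satisfies
   $$|\hat r(s,a)-r|\le\gamma+L(|i-j|/N)^\beta.\tag{9}$$
   - *Noisy rewards.* Fit $\hat r\in\mathcal G$ by least squares to the stage-$h$ rewards of the $\lceil Nm^{-1/(2\beta+1)}\rceil$ observed players nearest to $i/N$.
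2. Fit $\hat g\in\mathcal G$ by least squares, regressing $u_{t,h+1}^{i/N}(s_{h+1})/B$ on $(s_h,a_h)$ over all $m$ trajectories. For $h=H$, set $\hat g=0$.
3. Set $G_{t,h}^\alpha=\min\{\hat r+B\hat g,\,1+B_{h+1}\}$ for all $\alpha\in((i-1)/N,i/N]$. The first cell also contains $0$.

Define
$$\varrho(n,N)=\begin{cases}n^{-1}+N^{-2\beta}&\text{with exact rewards},\\ n^{-2\beta/(2\beta+1)}+N^{-2\beta}&\text{with noisy rewards}.\end{cases}$$

**Theorem 3.** Let Assumptions 1–3 hold and let $T,N,K\ge1$. Run Algorithm 2, and then Algorithms 1 and 3 with $\eta_t=\eta=1/(2+2\kappa^2)$. This uses at most $(T+Hd)K$ episodes. With probability at least $1-\delta$,
$$D(\pi_{T+1})\le e^{-\eta T/2}H\log A+c_0\,\frac{A^2H^6(B^2+L^2)\ell^3}{\lambda^2}\,\varrho(NK,N),\tag{10}$$
where $c_0$ is an absolute constant. On the same event, $\mathrm{Exploit}(\pi_{T+1})$ is at most $4\lambda(1+\kappa)^4$ times the right-hand side.

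Suppose a behavior policy with the coverage constants $C_1,C_2$ of Zhang et al. (2023) is given. Then (8) holds with $C=C_1C_2$ and Algorithm 2 can be skipped. The factor $A^2H^6\ell^3$ in (10) becomes $C_1C_2H^2\ell$.

**Theorem 4.** Fix $\lambda>0$, $\beta\in(0,1]$, $n,N\ge1$ and either observation model. Consider an algorithm that collects at most $n$ trajectories from at most $N$ distinct players, choosing the players and all policies adaptively. There is a game satisfying Assumptions 1–3, with $H=|\mathcal S|=A=2$, $L_r=L_W=1$ and tabular classes $\mathcal F_h$, on which its output obeys
$$\mathbb E D(\hat\pi)\gtrsim\min\{1,\varrho(n,N)/\lambda^2\}.$$

To compare the two theorems, suppose that $\log\mathcal N$ is polylogarithmic in $m$, as it is for tabular and bounded linear classes. Theorem 3 reaches accuracy $\varepsilon$ with $T=O(\log(1/\varepsilon))$ iterations and $N=\tilde O(\varepsilon^{-1/(2\beta)})$ players. The total number of trajectories, including exploration, is
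$$\tilde O\big(\varepsilon^{-\max\{1,1/(2\beta)\}}\big)\ \text{ with exact rewards},\qquad\tilde O\big(\varepsilon^{-1-1/(2\beta)}\big)\ \text{ with noisy rewards}.$$
These guarantees also hold in expectation: take $\delta=\varepsilon$, and note that $0\le Q_t\le B$ forces $D_t\le H(B/\lambda+\log A)$. Since $n$ trajectories involve at most $n$ players, Theorem 4 shows that all these exponents are optimal.

## 5 Conclusion

We have identified the optimal oracle rate for regularized monotone GMFGs, and the optimal exponents for the numbers of players and trajectories. For Lipschitz graphons, $\tilde O(1/\varepsilon)$ trajectories suffice with exact rewards and $\tilde O(\varepsilon^{-3/2})$ suffice with noisy rewards, with no coverage assumption. We do not claim that the factors in $H$, $A$, $\kappa$ and $\log\mathcal N$ in Theorem 3 are optimal. Algorithms 2 and 3 search over a finite net, so their guarantee concerns samples and not running time.

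# Appendix

## A Proof of Theorem 1

The profile $\pi_1$ is uniform. Hence $J(\pi^*,r^*)\ge J(\pi_1,r^*)$ and (1) give
$$\lambda D_1\le\langle\pi^*-\pi_1,r^*\rangle\le H\sqrt{2D_1},$$
so $D_1\le2H^2/\lambda^2$.

With exact backups, $\mathcal E_t=0$. With the action-value oracle, the bracket in (4) equals $V_h^{\pi_t}$, and $e_{t,h}=P_h(V_{h+1}^{\pi_t}-u_{t,h+1})$. Thus $\mathcal E_t\le H^2\eta_t^2B^4/(4\lambda^2)$.

Insert $\|r^{\pi_t}-r^*\|\le H$ in (5) and multiply by $(t+1)(t+2)$:
$$(t+1)(t+2)D_{t+1}\le t(t+1)D_t+\frac{4H^2}{\lambda^2}+\frac{4H^2B^4}{(t+2)\lambda^4}.$$
The last term is absent with exact backups. Summing over $t\in[T]$ proves both claims. ∎

## B Proof of Theorem 2

We construct a random game with $2T$ hidden directions, show that each query reveals at most one, and show that the NE is correlated with all of them.

**Step 1: Construction.** Put
$$k=2T,\qquad\vartheta=\frac{H-1}{2\lambda},\qquad\omega=\tanh\frac{\vartheta}{2\sqrt k},\qquad\tau=\frac{\omega}{64(3k+2)\sqrt k}.$$
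For a large integer $M$, let $\mathcal S=[M]\times\{\pm1\}$ and $\mathcal A=\{\pm1\}$. The initial state is $(j,1)$ with $j$ uniform, and all later states equal $(j,a_1)$. On $\mathbb R^M$ use the inner product $(x,x')_M=M^{-1}\sum_jx(j)x'(j)$, with norm $\|\cdot\|_M$.

Draw independent uniform vectors $\xi_1,\dots,\xi_k\in\{\pm1\}^M$. For $y\in\mathbb R^k$, let $p(y)$ maximize
$$\sum_ip_i(y_i-3i\tau)-\frac\tau2\sum_ip_i^2\tag{11}$$
over probability vectors $p$. Define $y_i(z)=\int b\,\xi_i(j)\,dz(j,b)$. Set $r_1=0$ and
$$r_h((j,b),a,z)=\frac12-\frac b2\sum_ip_i(y(z))\,\xi_i(j),\qquad h\ge2.$$
The vector $p(y)$ is the Euclidean projection of $(y_i/\tau-3i)_i$ onto the simplex, so $p$ is continuous and monotone. Each stage $h\ge2$ contributes $-\frac12(y-y')\cdot(p(y)-p(y'))\le0$ to the expression in Assumption 1.

For a profile, let $x(j)$ be its mean first action in state $(j,1)$, averaged over players. Then $y_i=(\xi_i,x)_M$. The soft best response to $p$ has $x=-\tanh(\vartheta w)$, where $w=\sum_ip_i\xi_i$. Brouwer's theorem, applied to $p$, gives an NE with associated quantities $x^*,y^*,p^*,w^*$.

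**Step 2: Each query reveals at most one direction.** Run the algorithm against a modified oracle that, at query $t$, maximizes (11) subject to $p_i=0$ for $i>t$. Let $x_t$ correspond to query $t$, and $x_{T+1}$ to the output. Then $x_t$ is independent of $\xi_t,\dots,\xi_k$. By Hoeffding's inequality, for large $M$ the following hold together with probability at least $1/2$:

- (a) $|(\xi_i,x_t)_M|\le\tau$ for all $t\le T+1$ and $i\ge t$;
- (b) each vector in $\{\pm1\}^k$ equals $(\xi_1(j),\dots,\xi_k(j))$ for a fraction of the indices $j$ between $2^{-k-1}$ and $2^{-k+1}$.

Suppose (a) holds and $p_i>0$ for some $i>t$. At query $t$, moving mass from coordinate $i$ to coordinate $t$ increases (11) at rate at least $-2\tau+3\tau-\tau(p_t-p_i)>0$. The unconstrained maximizer therefore has $p_i=0$ for $i>t$. By induction, the true and modified runs coincide.

**Step 3: The output is far from the NE.** Work on (a) and (b). For independent uniform signs $\epsilon_i$, the sum $X=\sum_ip_i^*\epsilon_i$ has $\mathbb EX^2\ge1/k$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(|X|\ge1/(2\sqrt k))\ge3/16$. By (b),
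$$-\sum_ip_i^*y_i^*=(w^*,\tanh(\vartheta w^*))_M\ge\frac{3\omega}{64\sqrt k}.$$
Comparing $p^*$ with the $i$-th vertex in (11) gives $y_i^*\le-3\omega/(64\sqrt k)+(3k+1)\tau$. Together with (a), this yields
$$(\xi_i,x_{T+1}-x^*)_M\ge\frac{\omega}{32\sqrt k}\qquad\text{for all }i>T.$$
By (b), $\|\sum_{i>T}\xi_i\|_M^2\le2T=k$. Summing over $i>T$ and applying Cauchy–Schwarz gives $\|x_{T+1}-x^*\|_M\ge\omega/64$. Pinsker's inequality at the first stage and Jensen's inequality over players then give
$$D(\hat\pi)\ge\tfrac12\|x_{T+1}-x^*\|_M^2\gtrsim\omega^2\gtrsim\min\{1,H^2/(\lambda^2T)\}.$$
This holds with probability at least $1/2$ for random $\xi$, and hence for some fixed $\xi$. ∎

## C Proof of Theorem 3

We bound the reward error, bound the transition error, and combine them with Proposition 1. Work on the event of Proposition 3, and condition on everything before iteration $t$. The $m$ stage-$h$ state-action pairs of the new batch are then independent with common law $\nu_h$. Fix $i\in[N]$ and abbreviate $r^j=r_h^{\pi_t,j/N}$.

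**Step 1: The reward error.** Let $g_0\in\mathcal G$ be within $\gamma$ of $r^i$.

*Exact rewards.* By (6), $g_0$ satisfies (9), so $\hat r$ exists. For any $g\in\mathcal G$, define
$$x_g=\Big(\frac{(|g-r^i|-\gamma)_+}{2L}\Big)^{1/\beta}\in[0,1].$$
If $|i-j|<Nx_g(s,a)$, then at $(s,a)$ we have
$$|g-r^j|\ge|g-r^i|-L(|i-j|/N)^\beta>\gamma+L(|i-j|/N)^\beta.$$
A sample of player $j/N$ at such a point rejects $g$. For every $x\in[0,1]$, at least $Nx$ indices $j\in[N]$ satisfy $|i-j|<Nx$. Therefore
$$\mathbb P\big(g\text{ satisfies (9) on all samples}\big)\le\prod_{j=1}^N\big(1-\nu_h\{Nx_g>|i-j|\}\big)^K\le e^{-NK\nu_h(x_g)}.$$
Outside an event of probability $|\mathcal G|e^{-\ell}$, it follows that $\nu_h(x_{\hat r})\le\ell/m$. Since $|\hat r-r^i|\le\gamma+2Lx_{\hat r}^\beta$,
$$\nu_h\big((\hat r-r^i)^2\big)\le2\gamma^2+8L^2\nu_h(x_{\hat r}^{2\beta}).$$
If $\beta\ge1/2$, the last expectation is at most $\ell/m$. If $\beta<1/2$, Jensen's inequality bounds it by $(\ell/m)^{2\beta}\le\ell N^{-2\beta}$.

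*Noisy rewards.* The fit uses at least $m^{2\beta/(2\beta+1)}$ samples, all from players within distance $m^{-1/(2\beta+1)}$ of $i/N$. By (6), Lemma 2 applies to $g_0$ with $\zeta=\gamma+Lm^{-\beta/(2\beta+1)}$.

In either model, with probability at least $1-|\mathcal G|e^{-\ell}$,
$$\nu_h\big((\hat r-r^i)^2\big)\lesssim L^2\ell\,\varrho(m,N).\tag{12}$$

**Step 2: The transition error.** Let $h<H$. The function $u=u_{t,h+1}^{i/N}$ depends on the current batch only through the pair $(\hat r,\hat g)\in\mathcal G^2$ chosen at stage $h+1$. It therefore belongs to a set of at most $|\mathcal G|^2$ functions fixed by the past. By Proposition 1, these functions take values in $[0,B]$.

For each of them, Proposition 2 lets us apply Lemma 2 with $\zeta=\gamma$. With probability at least $1-|\mathcal G|^3e^{-\ell}$,
$$\nu_h\big((\hat g-P_hu/B)^2\big)\lesssim\ell/m.\tag{13}$$
For $h=H$ this error is zero. A union bound gives (12) and (13) for all $t,h,i$, except with probability $2THN|\mathcal G|^3e^{-\ell}\le\delta/4$.

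**Step 3: The optimization error.** The true backup lies in $[0,1+B_{h+1}]$, so truncation does not increase the error. For $\alpha$ in cell $i$,
$$|e_{t,h}^\alpha|\le|\hat r-r^i|+B|\hat g-P_hu/B|+LN^{-\beta}.$$
Apply (8) to the squared errors in (12) and (13), and use Cauchy–Schwarz over $h$. This gives
$$\mathcal E:=\max_t\mathcal E_t\lesssim CH^2(B^2+L^2)\ell\,\varrho(m,N).$$
By (6) and Pinsker's inequality, $\|r^{\pi_t}-r^*\|^2\le2\lambda^2\kappa^2D_t$. Since $\eta\kappa^2/(1-\eta)\le1/2$, inequality (5) becomes
$$D_{t+1}+\frac\eta2\mathrm{KL}(\pi_{t+1}\|\pi^*)\le\Big(1-\frac\eta2\Big)D_t+\frac{2\eta\mathcal E}{\lambda^2}.$$
Iterating from $D_1\le H\log A$ gives
$$D_{T+1}+\frac\eta2\mathrm{KL}(\pi_{T+1}\|\pi^*)\le e^{-\eta T/2}H\log A+\frac{4\mathcal E}{\lambda^2}.\tag{14}$$
As $C\lesssim A^2H^4\ell^2$, this proves (10).

For the exploitability, let $k=\mathrm{KL}(\pi\|\pi^*)$ and $k'=\mathrm{KL}(\pi'\|\pi^*)$. By (3), (1) and (6),
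$$\begin{aligned}J(\pi',r^\pi)-J(\pi,r^\pi)&=\lambda(k-k')+\langle\pi'-\pi,r^\pi-r^*\rangle\\&\le\lambda\big(k-k'+2\kappa\sqrt{kk'}+2\kappa k\big)\le\lambda(1+\kappa)^2k.\end{aligned}$$
Take $\pi=\pi_{T+1}$, and use (14) with $2/\eta\le4(1+\kappa)^2$. ∎

## D Proof of Theorem 4

It suffices to prove the bound for each term of $\varrho$ separately. Let $\mathcal S=\mathcal A=\{\pm1\}$ and $s_1=1$, and let $\mathcal F_h$ contain all functions with values in $[0,B_h]$. In each game below, $r^\pi$ does not depend on $\pi$, so Assumptions 1 and 2 hold.

Let $\hat x(\alpha)$ and $x^*(\alpha)$ be the mean first actions under $\hat\pi$ and $\pi^*$. Pinsker's inequality gives $D(\hat\pi)\ge\frac12\int(\hat x-x^*)^2$. We also use that, for $|\Delta|\le1/3$, the KL divergence between Bernoulli laws with means $(1\pm\Delta)/2$ is at most $3\Delta^2$.

**Step 1: The term $1/n$.** Let $W=0$, $r_1=0$ and $r_2=(1+s)/2$. For a uniform sign $\xi$, let
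$$P_1(s\mid s_1,a)=\frac{1+\xi\Delta sa}2,\qquad\Delta=\frac1{3\sqrt n}.$$
Then $x^*=\xi\tanh(\Delta/(2\lambda))$. The two laws of the transcript have KL divergence at most $1/3$, and hence total variation distance below $1/2$. So the sign of $\int\hat x$ differs from $\xi$ with probability at least $1/4$. This gives $\mathbb ED(\hat\pi)\ge\frac18\tanh^2(\Delta/(2\lambda))$.

**Step 2: A family of graphons.** Divide $[0,1]$ into $M$ equal intervals $I_k$, and draw independent uniform signs $\xi_k$. Put $\epsilon=M^{-\beta}/8$ and $\psi(\alpha)=\xi_k\epsilon\sin(2\pi M\alpha)$ on $I_k$. Then
$$|\psi(\alpha)-\psi(\alpha')|\le\min\{2\epsilon,\,2\pi M\epsilon|\alpha-\alpha'|\}\le|\alpha-\alpha'|^\beta.$$
Keep the state constant, and set
$$W(\alpha,x)=\tfrac12+\psi(\alpha)+\psi(x),\qquad r_1(s,a,z)=\tfrac12+a\big(\min\{z(\mathcal S),1\}-\tfrac12\big),\qquad r_2=0.$$
Assumption 3 holds with $L_r=L_W=1$. Since $\int\psi=0$, player $\alpha$ has first-stage reward $\frac12+a\psi(\alpha)$, and $x^*=\tanh(\psi/\lambda)$.

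On $I_k$, write $x^*=\xi_k\varphi_k$, where $\varphi_k$ is known. Let $\hat\xi_k$ be the sign of $\int_{I_k}\hat x\varphi_k$. If $\hat\xi_k\ne\xi_k$, then
$$\int_{I_k}(\hat x-x^*)^2\ge\int_{I_k}\varphi_k^2\ge\frac2{3M}\tanh^2\frac{\epsilon}{2\lambda}.$$
Consequently, if the expected fraction of wrong signs is at least $1/4$, then
$$\mathbb ED(\hat\pi)\gtrsim\min\{1,M^{-2\beta}/\lambda^2\}.\tag{15}$$

**Step 3: The remaining terms.** First take $M=2N$. At least half of the intervals contain no observed player, and given the transcript their signs are uniform. So (15) holds and gives the term $N^{-2\beta}$. This argument covers both observation models.

For noisy rewards, use Bernoulli observations and $M=\lceil n^{1/(2\beta+1)}\rceil$. Flipping $\xi_k$ affects only trajectories of players in $I_k$, each by KL divergence at most $12\epsilon^2$. By the chain rule, the transcript divergences for the $M$ possible flips sum to at most $12n\epsilon^2$. The average total variation distance is thus at most $\sqrt{6n\epsilon^2/M}\le1/2$. The expected fraction of wrong signs is again at least $1/4$, and (15) gives the term $n^{-2\beta/(2\beta+1)}$. ∎

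## E Supporting Propositions and Lemmas

### E.1 Proof of Proposition 1

Write $\eta=\eta_t$. At a fixed player, stage and state, put $Q=Q_{t,h}$, $G=G_{t,h}$ and $p=\pi_{t,h}$. Convexity of $\mathrm{lse}$ gives $u\le\mathrm{lse}(G)\le B_h$. We also have
$$u=\mathrm{lse}(Q)+\frac\lambda\eta\log\sum_ap(a)e^{\eta(G(a)-Q(a))/\lambda},\qquad\mathrm{lse}(Q)=p\cdot Q+\lambda\mathrm{Ent}(p).$$
Since $|G-Q|\le B$, Jensen's inequality and Hoeffding's lemma give (4). In particular $u\ge0$.

Let $y_t$ be the implicit reward of $Q_t$. Lines 2 and 3 give
$$y_{t+1}=(1-\eta)y_t+\eta(r^{\pi_t}+e_t).$$
Now evaluate $J(\pi_{t+1},y_{t+1})-J(\pi^*,y_{t+1})$. Because $J$ is affine in the reward, (2) and (3) yield
$$\begin{aligned}\lambda D_{t+1}={}&(1-\eta)\lambda\big[D_t-\mathrm{KL}(\pi_{t+1}\|\pi_t)\big]-\eta\lambda\,\mathrm{KL}(\pi_{t+1}\|\pi^*)\\&+\eta\langle\pi_{t+1}-\pi^*,r^{\pi_t}-r^*\rangle+\eta\langle\pi_{t+1}-\pi^*,e_t\rangle.\end{aligned}\tag{16}$$
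By Assumption 1, inequality (1) and Young's inequality,
$$\begin{aligned}\eta\langle\pi_{t+1}-\pi^*,r^{\pi_t}-r^*\rangle&\le\eta\langle\pi_{t+1}-\pi_t,r^{\pi_t}-r^*\rangle\\&\le(1-\eta)\lambda\,\mathrm{KL}(\pi_{t+1}\|\pi_t)+\frac{\eta^2\|r^{\pi_t}-r^*\|^2}{2(1-\eta)\lambda}.\end{aligned}$$

For the last term of (16), let $f,f^*$ be densities of $\mathbb P^{\pi_{t+1}},\mathbb P^{\pi^*}$ with respect to a common measure, and let $Z=\sum_he_{t,h}^\alpha(s_h,a_h)$. Cauchy–Schwarz and the bound $\int(\sqrt f-\sqrt{f^*})^2\le\mathrm{KL}(\pi_{t+1}\|\pi^*)$ give
$$\int(f-f^*)Z\le\Big(\mathrm{KL}(\pi_{t+1}\|\pi^*)\cdot2\int(f+f^*)Z^2\Big)^{1/2}\le\frac\lambda2\mathrm{KL}(\pi_{t+1}\|\pi^*)+\frac{2\mathcal E_t}\lambda.$$
Substituting both estimates into (16) proves (5). ∎

### E.2 Proof of Proposition 2

Let $c=\lambda\log A$. Fix $h<H$, $\pi$, $\alpha$ and some $f\in\mathcal F_{h+1}$, and put $w=\min_af(\cdot,a)\in[0,B]$.

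At a state $s$, let $a(s)$ be the first minimizing action, and let $p_x=(1-x)\delta_{a(s)}+x\,\mathrm{Unif}(\mathcal A)$. The map
$$x\mapsto p_x\cdot f(s,\cdot)+\lambda\mathrm{Ent}(p_x)$$
is continuous and strictly increasing on $[0,1]$. It starts at $w(s)$ and ends at or above $w(s)+c$. So for any $u:\mathcal S\to[0,1]$, it takes the value $w(s)+cu(s)$ at a unique $x(s)$, which is measurable in $s$ by monotonicity.

Replace the stage-$(h+1)$ policy of every player by $p_{x(s)}$. This does not change $r_h^{\pi,\alpha}$, so completeness gives
$$F[u]:=r_h^{\pi,\alpha}+P_h(w+cu)\in\mathcal F_h.$$
It follows that
$$P_hu=\frac{F[u]-F[0]}c,\qquad r_h^{\pi,\alpha}=F[0]+\frac Bc\big(F[0]-F[w/B]\big).$$
At the last stage, realizability gives $r_H^{\pi,\alpha}\in\mathcal F_H$.

Take a minimal net of each $\mathcal F_h$ at radius $\gamma c/(3B)$. Let $\mathcal G$ consist of the functions $(g-g')/c$ and $g+B(g-g')/c$, clipped to $[0,1]$, where $g,g'$ belong to the same net. Then $0\in\mathcal G$ and $|\mathcal G|\le2H\mathcal N^2$. Since $B\ge\max\{1,c\}$, each approximation error is at most $\gamma$. ∎

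### E.3 Proof of Proposition 3

Write $\mathbb E_j$ for expectation under $b_j$, and $\mu_h^\sigma$ for the stage-$h$ state law under a policy $\sigma$. Apply Lemma 1, conditionally on earlier batches, to all the variables $\chi f_h$, $\chi v_{h+1}$ and $v_1$. There are at most $3H|\mathcal G|^3$ of them in each batch. With probability at least $1-6H^2d|\mathcal G|^3e^{-\ell}\ge1-3\delta/4$, they all satisfy
$$\hat{\mathbb E}_jX\le q\,\mathbb E_jX+\theta,\qquad\mathbb E_jX\le q\,\hat{\mathbb E}_jX+\theta.\tag{17}$$
We work on this event. We use $q\le6/5$, $q^{5H}\le e$ and $\theta\ge10H\gamma$.

**Step 1: What the test detects.** Let $\phi_h=(f_h-q^4P_hv_{h+1})_+$. We claim:

- (a) if $\mathbb E_j(f_h-P_hv_{h+1})_+\le2\theta$ for all $h$, then $f$ passes batch $j$;
- (b) if $f$ passes batch $j$, then $\mathbb E_j\phi_h\le10\theta$ for all $h$.

For (a), (17) gives
$$\hat{\mathbb E}_j[\chi f_h]\le q\,\mathbb E_j[\chi v_{h+1}]+(2q+1)\theta\le q^2\,\hat{\mathbb E}_j[\chi v_{h+1}]+(3q+1)\theta,$$
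and $3q+1\le5$.

For (b), use (7) with a function $g$ within $\gamma$ of $P_hv_{h+1}$. Checking the cases $\chi=0$ and $\chi=1$ shows that
$$\phi_h\le\chi(f_h-q^4P_hv_{h+1})+q^4\gamma.$$
By (7) and (17), $\mathbb E_j[\chi f_h]\le q^4\,\mathbb E_j[\chi v_{h+1}]+(q^3+5q+1)\theta$. The claim follows from $q^3+5q+1\le9$ and $q^4\gamma\le\theta$.

**Step 2: The algorithm stops.** Suppose $f$ is selected after batch $j$. Under $b_{j+1}=b_f$,
$$\mathbb E_{j+1}v_h\le q\,\mathbb E_{j+1}f_h\le q^5\,\mathbb E_{j+1}v_{h+1}+q\,\mathbb E_{j+1}\phi_h.$$
Iterating and using (17) gives
$$\frac{\Theta-\theta}q\le\mu_1(v_1)\le e\sum_h\mathbb E_{j+1}\phi_h.$$
So $\mathbb E_{j+1}\phi_h\ge11d\Lambda\theta$ for some $h$. Charge the selection to this stage, and let $u=\max_a\phi_h(\cdot,a)\in[0,1]$. Every $b_i$ gives each action probability at least $1/\Lambda$. By (b),
$$\mu_h^{b_{j+1}}(u)\ge11d\Lambda\theta,\qquad\mu_h^{b_i}(u)\le10\Lambda\theta\quad\text{for all }i\le j.\tag{18}$$
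All policies have the same initial law, so $h\ge2$.

Suppose one stage $h$ is charged $d$ times, with policies $\sigma_1,\dots,\sigma_d$ and functions $u_1,\dots,u_d$ in chronological order. For $x\in\{0,1\}^d$, put $u_x=d^{-1}\sum_kx_ku_k$. If $x$ and $x'$ first differ in coordinate $k$, then (18) gives
$$|\mu_h^{\sigma_k}(u_x-u_{x'})|\ge\frac{11d\Lambda\theta-10d\Lambda\theta}d=\Lambda\theta>2\gamma.$$
Since $\mu_h^{\sigma_k}(u_x)=\mathbb E^{\sigma_k}(P_{h-1}u_x)(s_{h-1},a_{h-1})$, the $2^d$ functions $P_{h-1}u_x$ are pairwise more than $2\gamma$ apart in sup norm. Proposition 2 then forces $|\mathcal G|\ge2^d$, contradicting the definition of $d$.

Hence there are at most $(H-1)(d-1)<Hd$ selections. The algorithm stops after some batch $j_*\le Hd$ because no candidate exists.

**Step 3: Stopping implies coverage.** Fix $k\ge2$ and $u:\mathcal S\to[0,1]$, and let $\bar u=\max_{j\le j_*}\mu_k^{b_j}(u)$. First suppose that $\bar u\le\theta$. Construct $f\in\mathcal G^H$ backwards:

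- $f_h=0$ for $h\ge k$;
- $f_{k-1}$ is within $\gamma$ of $P_{k-1}u$;
- $f_h$ is within $\gamma$ of $P_hv_{h+1}$ for $h<k-1$.

Since $\mathbb E_jf_{k-1}\le\theta+\gamma$, claim (a) shows that $f$ passes every batch. The stopping rule therefore implies $\hat{\mathbb E}_1v_1\le\Theta$. For every policy $\sigma$, backward induction and (17) give
$$\mu_k^\sigma(u)\le\mu_1(v_1)+H\gamma\le q\Theta+2\theta\le2\Theta.$$

For a general $u$, apply this to $\theta u/(\theta+\bar u)$ to obtain
$$\mu_k^\sigma(u)\le80Hd\Lambda(\theta+\bar u).$$
This inequality is trivial for $k=1$. Finally, take $u=\max_a\psi(\cdot,a)$. Then $\bar u\le Hd\Lambda\,\nu_k(\psi)$ and $\theta\le Hd\Lambda\,\ell/m$. This proves (8) with $C=80(Hd\Lambda)^2$. ∎

### E.4 Concentration Lemmas

Both lemmas are standard. We prove them to fix the constants, using $e^x\le1+x+x^2$ for $|x|\le1$.

**Lemma 1.** For $m$ independent copies of a variable $X\in[0,1]$, each inequality in (17) fails with probability at most $e^{-\ell}$.

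*Proof.* Let $\tau=q-1$. Convexity and $1-e^{-\tau}\ge\tau/q$ give
$$\mathbb Ee^{\tau X}\le e^{\tau q\mathbb EX},\qquad\mathbb Ee^{-\tau X}\le e^{-\tau\mathbb EX/q}.$$
By Markov's inequality, each of the bounds $\hat{\mathbb E}X\le q\,\mathbb EX+\ell/(\tau m)$ and $\mathbb EX\le q\,\hat{\mathbb E}X+q\ell/(\tau m)$ fails with probability at most $e^{-\ell}$. Finally, $\theta=2\ell/(\tau m)$. ∎

**Lemma 2.** Let $(X_k,Y_k)$, $k\in[n]$, be independent, with $X_k\sim\nu$ and $Y_k\in[0,1]$. Suppose $g_0\in\mathcal G$ satisfies $|\mathbb E[Y_k\mid X_k]-g_0(X_k)|\le\zeta$ for all $k$. With probability at least $1-|\mathcal G|e^{-\ell}$, every least-squares fit $\hat g\in\mathcal G$ satisfies
$$\nu\big((\hat g-g_0)^2\big)\le8\zeta^2+64\ell/n.$$

*Proof.* Fix $g\in\mathcal G$. Let $x=\nu((g-g_0)^2)$ and $Z_k=(g(X_k)-Y_k)^2-(g_0(X_k)-Y_k)^2$. Then
$$|Z_k|\le1,\qquad\mathbb EZ_k^2\le4x,\qquad\mathbb EZ_k\ge x-2\zeta\sqrt x\ge x/2-2\zeta^2.$$
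Hence $\mathbb Ee^{-Z_k/16}\le\exp(-x/64+\zeta^2/8)$. If $x>8\zeta^2+64\ell/n$, Markov's inequality gives $\mathbb P(\sum_kZ_k\le0)\le e^{-\ell}$. A least-squares fit has $\sum_kZ_k\le0$, so a union bound over $\mathcal G$ completes the proof. ∎
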